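# Sharp Limits on Improving Optimal $p$-Cyclic SOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be block $p$-cyclic, $p\ge3$, and let the eigenvalues of the $p$-th power of its Jacobi matrix lie in $[-a,b]\cup\{1\}$, where $a\ge0$ and $0\le b<1$. The optimal Successive Overrelaxation (SOR) factor and the best cyclic repartitioning are known in this setting. We ask how much more can be gained, in the worst case over such spectra, if every block has its own fixed real relaxation factor.

For the natural ordering we determine exactly when a gain is possible. We also find optimal factors for all $a,b$ when $p=3$, and for an explicit range of $a/b$ when $p\ge4$. If $a\le1$, as is the case for Markov chains, no choice of fixed real factors, cyclic repartitioning and block ordering increases the asymptotic rate of the best repartitioned SOR method by more than the factor $2/\sqrt3$. This constant is sharp for every $p\ge3$. Finally, in the natural ordering, convergence in the extended sense of Kontovasilis, Plemmons and Stewart yields no further improvement.

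## 1 Introduction

Block relaxation is a standard tool for large sparse systems with cyclic structure, such as those arising from periodic Markov chains. Consider a consistent system

$$Av=f,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

with $p\times p$ blocks, $p\ge3$, and nonsingular block diagonal $D$. We assume that $A$ is $p$-cyclic and consistently ordered. Thus the only nonzero blocks of $J=I-D^{-1}A$ are $C_1,\dots,C_p$, with $C_i$ in position $(i,i-1)$ modulo $p$. We also assume that

$$\sigma(J^p)\subset[-a,b]\cup\{1\},\qquad a\ge0,\quad 0\le b<1,\qquad \operatorname{index}(I-J)\le1,\tag{1.2}$$

where $a$ and $b$ are not both zero. For singular $A$, convergence means semiconvergence. The convergence factor $\gamma$ of an iteration matrix is the largest modulus of an eigenvalue other than $1$, and the rate is $-\log\gamma$.

The optimal SOR factor for $a=0$ is due to Young [18] and Varga [16]. Eiermann, Niethammer and Ruttan [3] treated eigenvalues of both signs. Markham, Neumann and Plemmons [11] and Pierce, Hadjidimos and Plemmons [14] showed that SOR can be accelerated by merging consecutive blocks, so that $A$ becomes $q$-cyclic with $q<p$. Galanis and Hadjidimos [5] found the best $q$. Hadjidimos and Plemmons [8] carried this theory over to singular systems and analyzed, for $p=2$, the extended convergence introduced in [9]. Later work covers complex spectra [6], further comparisons of repartitionings [10, 17], and exact convergence domains [7].

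These results concern a single relaxation factor. At essentially the same cost per sweep, block $i$ can have its own real factor $\omega_i\neq0$. This is the modified SOR (MSOR) method; see Taylor [15] and, for the well-developed case $p=2$, Young [18]. The blocks can also be visited in any fixed order, once per sweep. Write $J=L+U$, where $L$ contains those $C_i$ for which block $i-1$ is visited before block $i$, and $U$ contains the other $m$ of them. The natural ordering has $m=1$. With $\Omega=\operatorname{diag}(\omega_iI)$, the iteration matrix is

$$\mathcal L=(I-\Omega L)^{-1}(I-\Omega+\Omega U).$$

Let $t_1,\dots,t_k$ be the nonzero eigenvalues of $T=C_p\cdots C_1$, and let $n_i\ge k$ be the block sizes. Block elimination in $\det(\lambda I-I+\Omega-\Omega(\lambda L+U))$ gives

$$\det(\lambda I-\mathcal L)=\prod_i(\lambda+\omega_i-1)^{n_i-k}\prod_{j=1}^k\Big[\prod_i(\lambda+\omega_i-1)-t_j\lambda^{p-m}\prod_i\omega_i\Big].\tag{1.3}$$

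We therefore denote by $\Gamma_m(\omega)$ the largest modulus of a root of

$$\prod_{i=1}^p(\lambda+\omega_i-1)=t\,\lambda^{p-m}\prod_{i=1}^p\omega_i\tag{1.4}$$

as $t$ runs over $[-a,b]$. This is the worst-case convergence factor over nonsingular systems satisfying (1.2), and admitting singular systems cannot decrease it. Put

$$\Gamma=\Gamma_1,\qquad \gamma_*=\inf_\omega\Gamma(\omega).$$

Repartitioning preserves the nonzero eigenvalues of the cyclic product [8, 14]. A $q$-cyclic repartitioning thus leads to (1.4) with $p-q$ factors equal to $1$, so lower bounds for $\Gamma_m$ cover all repartitionings.

The aim of this paper is to compare $\gamma_*$ with the factor $\gamma_r$ of the best repartitioned SOR method of [5, 8]. The classical lower bound for semi-iterative methods [4] is too weak for this purpose. For $a=b$ it equals $b/(1+\sqrt{1-b^2})$, whereas $\gamma_r=b$. Our bounds use the additional fact that the left side of (1.4) has only real zeros.

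In §2 we find optimal MSOR factors, except in a range of $a/b$ that remains open for $p\ge4$. In §3 we decide when $\gamma_*=\gamma_r$ and prove, for $a\le1$, the sharp bound $\gamma_*\ge\gamma_r^{2/\sqrt3}$. Other orderings and extended convergence are treated in §4, and Markov chains in §5. To our knowledge, these questions have not been settled before for $p\ge3$ and eigenvalues of both signs. The longer proofs are in the Appendix.

## 2 The General $p$-Cyclic MSOR Case

Set

$$M=\max\{a,b\},\qquad \kappa=\frac{\min\{a,b\}}M,\qquad \kappa_q=\Big(1-\frac2q\Big)^q,$$

so that $0=\kappa_2<\kappa_3=1/27<\kappa_4<\dots<e^{-2}$. With each $\rho\in(0,1)$ we associate

$$x=\begin{cases}\rho,&b\ge a,\\-\rho,&b<a,\end{cases}\qquad w=\frac{1-x}2.\tag{2.1}$$

We first recall the result for a single factor. The form below follows by eliminating $\omega$ from equations (2.2)–(2.3) of [8].

**Lemma 2.1** ([3, 5, 8]): *Suppose that (1.2) holds and $-a,b\in\sigma(J^p)$. Let $2\le q\le p$, $a\kappa_q<1$, and $h_q=\max\{1-2/q,\ \kappa^{1/q}\}$. The convergence factor $\gamma_q$ of optimal $q$-cyclic SOR is the root $\rho\in(0,1)$ of*

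$$M(1-w+wh_q)^q=\rho.\tag{2.2}$$

We put $\gamma_q=1$ if $a\kappa_q\ge1$, and let $r$ be an index minimizing $\gamma_q$. Observe that $\gamma_r\le\gamma_2<1$.

For $d\in[0,\infty)^p$ define $S_j=\sum_i d_i^j$, $\Pi=\prod_i d_i$, and

$$Q_d(\zeta)=\prod_{i=1}^p\Big(\frac{1+\zeta}2+d_i\frac{1-\zeta}2\Big),\qquad g_d(\zeta)=\frac{Q_d(\zeta)}\zeta.$$

Then $Q_d(x)=\prod_i(1-w+wd_i)$, $g_d(1)=1$ and $g_d(-1)=-\Pi$. We parametrize the relaxation factors by

$$\omega_i=1+x\,\frac{1-d_i}{1+d_i}.\tag{2.3}$$

**Lemma 2.2:** *Let $0<\rho<1$. Then $\Gamma(\omega)\le\rho$ iff $\omega$ has the form (2.3) and $g_d$ omits the interval $[-\kappa B,B]$ in $0<|\zeta|<1$, where $B=MQ_d(x)/\rho$. In that case*

$$B\le1,\qquad \kappa B\le\Pi.\tag{2.4}$$

**Proof:** With $\lambda=x/\zeta$ and $u_i=(\omega_i-1)/x$, equation (1.4) becomes

$$\prod_i(1+u_i\zeta)=\frac tx\,\zeta\prod_i\omega_i.$$

Suppose $\Gamma(\omega)\le\rho$. Taking $t=0$ gives $|u_i|\le1$, and so $\omega_i>0$. If some $u_i=-1$, the choice $t/x=M/\rho$ produces a root in $(0,1)$, which is impossible. Hence (2.3) holds with $d_i=(1-u_i)/(1+u_i)$.

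For factors of this form the equation reads $g_d(\zeta)=t\,g_d(x)$, and its right side runs over $[-\kappa B,B]$. This proves the equivalence. Since $g_d(0\pm)=\pm\infty$, the intermediate value theorem gives (2.4). $\square$

On the upper unit semicircle write $\zeta=(1+\mathrm iy)/(1-\mathrm iy)$ with $y>0$. The $i$-th factor of $Q_d$ is then $(1-\mathrm id_iy)/(1-\mathrm iy)$. Thus $g_d(\zeta)=e^{-N(y)-\mathrm iH(y)}$, where

$$\begin{aligned}H(y)&=\sum_i\arctan(d_iy)-(p-2)\arctan y,\\ N(y)&=\sum_i\ell_y(d_i),\qquad \ell_y(s)=\frac12\log\frac{1+y^2}{1+s^2y^2}.\end{aligned}\tag{2.5}$$

**Lemma 2.3:** *Suppose that*

$$S_1\ge p-2,\qquad \Pi\ge\kappa,\qquad S_3\le S_1.\tag{2.6}$$

*Then $Q_d(x)/\rho$ is strictly decreasing in $\rho$. If $MQ_d(x)\le\rho$, the factors (2.3) satisfy $\Gamma(\omega)\le\rho$. In the natural ordering they give convergence, with factor at most $\rho$, for every system satisfying (1.2), singular or not.*

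**Proof:** Jensen's inequality with weights $d_i/S_1$ yields

$$H'(y)\ge\frac{S_1}{1+y^2S_3/S_1}-\frac{p-2}{1+y^2}\ge0.$$

Since $H(0)=0$ and $H(\infty)\le\pi$, we have $\operatorname{Im}g_d\le0$ on the upper semicircle. Also, $g_d$ is real on the real diameter, and its pole has positive residue. By the maximum principle, $\operatorname{Im}g_d<0$ in the open upper half disk.

Inside the disk, $g_d$ is therefore real only on the real diameter, and has no critical point there. It decreases from $+\infty$ to $1$ on $(0,1)$, and from $-\Pi$ to $-\infty$ on $(-1,0)$. This gives the monotonicity and, by Lemma 2.2, $\Gamma(\omega)\le\rho$.

For $t=1$, the equation $g_d(\zeta)=g_d(x)$ has only the simple root $\zeta=x$ in the disk, and it corresponds to $\lambda=1$. By (1.3), all other eigenvalues of $\mathcal L$ have modulus at most $\rho$, and $1$ has the same algebraic multiplicity for $\mathcal L$, $T$ and $J$. As $\ker(I-\mathcal L)=\ker(I-J)$, we obtain $\operatorname{index}(I-\mathcal L)\le1$. $\square$

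**Note:** Let $d^{(q)}$ have $q$ entries $h_q$ followed by $p-q$ entries $1$. This vector represents optimal $q$-cyclic SOR and satisfies (2.6). Hence $\gamma_*\le\gamma_r$, and

$$\gamma_q\le\rho\iff M(1-w+wh_q)^q\le\rho.\tag{2.7}$$

We now define the extremal vector $d^*$. If $\kappa\ge\kappa_p$, let $d^*=d^{(p)}$. If $0<\kappa<\kappa_p$, let $d^*=(h,\dots,h,h')$, where

$$(p-1)h+h'=p-2,\qquad h^{p-1}h'=\kappa,\qquad 0<h<1-\frac2p.\tag{2.8}$$

The solution is unique, because $h^{p-1}h'$ increases from $0$ to $\kappa_p$ on this range of $h$. Finally, put

$$\kappa_p^*=\frac{(p-3)^{p-1}(2p-3)}{p^p}.$$

**Theorem 2.1:** *If $\kappa=0$, then $\gamma_*=\gamma_2$. If $\kappa>0$, then*

$$\Gamma(\omega)\le\rho<1\quad\Longrightarrow\quad MQ_{d^*}(x)\le\rho.\tag{2.9}$$

*If, in addition, $\kappa\ge\kappa_p^*$, then $\gamma_*$ is the unique root in $(0,1)$ of $MQ_{d^*}(x)=\rho$. It is attained by the factors (2.3) with $d=d^*$ and $\rho=\gamma_*$.*

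**Note:** Since $\kappa_3^*=0$, the case $p=3$ is solved completely. We have $\kappa_4^*=5/256$ and $\kappa_p^*\to2e^{-3}$. The case $\kappa=0$ is a consequence of the classical semi-iterative bound and is included for completeness.

For example, let $p=3$, $d^*=(0.1,0.1,0.8)$ and $\gamma_*=0.9$. This corresponds to $b\approx0.99678$ and $a=0.008b$. The optimal factors are $\omega_1=\omega_2\approx1.736$ and $\omega_3=1.1$. By comparison, $\gamma_3\approx0.906$ and $\gamma_2\approx0.968$.

## 3 Comparison with the Best Cyclic Repartitioning

The first result of this section holds for all $\kappa$, including the range in which Theorem 2.1 does not give the value of $\gamma_*$.

**Theorem 3.1:** *We have $\gamma_*=\gamma_r$ iff*

$$\kappa=0,\qquad\text{or}\qquad\kappa=\kappa_{p-1},\qquad\text{or}\qquad\kappa\ge\kappa_p.$$

*For every other $\kappa$, there are real factors whose convergence factor is less than $\gamma_r$ on all systems satisfying (1.2).*

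In the notation of [8], where $a=\alpha^p$ and $b=\beta^p$, the last condition reads $(p-2)/p\le\alpha/\beta\le p/(p-2)$. Our main result measures the largest possible gain outside this range.

**Theorem 3.2:** *If $a\le1$, then*

$$\gamma_r^{\,2/\sqrt3}\le\gamma_*\le\gamma_r.\tag{3.1}$$

*For each $p\ge3$, the exponent $2/\sqrt3$ cannot be replaced by a smaller number, even under the restriction $0<a<b<1$.*

The inequality is proved in the Appendix. We give here the example that proves sharpness.

Fix $h\in(0,1/3)$, put $\kappa=h^2(1-2h)<\kappa_3$ and $a=\kappa b$, and let $b\to1$. With $\rho=e^{-\tau}$, the equation $MQ_d(x)=\rho$ becomes

$$-\log b=\frac{S_1-p+2}2\,\tau+\frac{p-S_2}8\,\tau^2+O(\tau^3).$$

For each fixed $d$ satisfying (2.6), the root $\tau$ tends to $0$ by Lemma 2.3. For $d^{(2)}$ the linear coefficient is positive, so $-\log\gamma_2=O(1-b)$. For $d^{(q)}$ with $q\ge3$ it vanishes, and $p-S_2=4-4/q$. Hence $r=3$ for $b$ close to $1$.

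The vector $d=(h,h,1-2h,1,\dots,1)$ also satisfies (2.6), with $S_1=p-2$. Its root obeys

$$\lim_{b\to1}\frac{\tau}{-\log\gamma_r}=\left(\frac{8/3}{3-2h^2-(1-2h)^2}\right)^{1/2}.\tag{3.2}$$

The right side tends to $2/\sqrt3$ as $h\to0$.

## 4 Other Orderings and Extended MSOR

### 4.1 Inconsistent Orderings

Comparisons of orderings for a single factor go back to Varga [16] and to Nichols and Fox [12]. The following result allows several factors and eigenvalues of both signs.

**Theorem 4.1:** *If $a\le1$ and $m\ge2$, then $\Gamma_m(\omega)\ge\gamma_r$ for all real $\omega$.*

Together with Theorem 3.2, this shows that for $a\le1$ the lower bound $\gamma_r^{2/\sqrt3}$ holds for every combination of cyclic repartitioning, block ordering and fixed real factors.

### 4.2 Extended Convergence

In the extended method of [9], the iterates for a homogeneous singular system may grow, and they are renormalized. Its speed is governed by the ratio of the roots of (1.4) for $t\ne1$ to the dominant root for $t=1$.

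Let $m=1$, and let $\Lambda(\omega)\ge1$ be the largest modulus of a root of (1.4) with $t=1$. As in [8, (4.1)], the worst-case extended convergence factor per sweep is

$$\Gamma^{\rm ext}(\omega)=\Gamma(\omega)/\Lambda(\omega).$$

For a single factor, the extended and classical optima are known to agree for nonnegative spectra [9], and for $p=2$ with eigenvalues of one sign [8]; see also [13]. The next theorem makes no such assumption, and the dominant root need not be real.

**Theorem 4.2:** *For all $a,b$ as in (1.2), the infimum of $\Gamma^{\rm ext}(\omega)$ over real nonzero factors is $\gamma_*$.*

## 5 Applications to Markov Chains

For a chain of period $p$ with transition matrix $P$, we have $A=I-P^T$ and $J=P^T$. If $\sigma(J^p)$ is real, then (1.2) holds with $a\le1$. We show that, for $0<a,b<1$, both the examples and the lower bounds above are realized by Markov chains.

Any primitive column stochastic matrix $T$ gives an irreducible chain of period $p$, by taking $C_1=T$ and $C_2=\dots=C_p=I$. Let $T$ be the Kronecker product of the symmetric $2\times2$ stochastic matrices with second eigenvalues $-a$ and $b$. Then $\sigma(T)=\{1,b,-a,-ab\}$, and Lemmas 2.1 and 2.3 apply. So the gain (3.2) occurs on chains with $4p$ states.

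For the lower bounds, fix $\omega$ and $m$, and let $t\in[-a,b]$ attain $\Gamma_m(\omega)$. By a theorem of Boyle and Handelman [1], a list of nonzero real numbers is the nonzero spectrum of a primitive matrix if one positive member exceeds all the others in modulus and all power sums are positive.

The list consisting of $1$, $-a$, $t$ (if $t\neq0$) and sufficiently many copies of $b$ has these properties. A diagonal similarity makes the resulting matrix column stochastic. A Kronecker product with the $2\times2$ matrix whose entries are all $1/2$ adds the eigenvalue $0$. By (1.3), the convergence factor on this chain is at least $\Gamma_m(\omega)$.

Thus, when only $a$ and $b$ are known, retuning and reordering the blocks can raise the guaranteed rate of the method of [8] by less than $15.5\%$. This conclusion does not cover complex factors, factors that change between sweeps, or the use of known gaps in the spectrum. The exact value of $\gamma_*$ for $p\ge4$ and $0<\kappa<\kappa_p^*$ remains open.

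## 6 APPENDIX

### Proof of Theorem 2.1

We need four lemmas. The first is the classical conformal mapping bound (cf. [4]). Write

$$W(z)=\prod_i\frac{1+(\omega_i-1)z}{\omega_i},$$

so that $W(1)=1$, and (1.4) reads $W(z)=tz^m$ with $z=1/\lambda$.

**Lemma 6.1:** *If $\Gamma_m(\omega)\le\rho<1$, then*

$$b\le\frac{4\rho^m}{(1+\rho^m)^2},\qquad a\le\frac{4\rho^m}{(1-\rho^m)^2}.$$

**Proof:** For $t\in[-a,b]$, the function $tz^m/W(z)$ is analytic in $|z|<1/\rho$ and omits $[1,\infty)$. The map $\chi(\zeta)=4\zeta/(1+\zeta)^2$ takes the unit disk conformally onto $\mathbb C\setminus[1,\infty)$. Schwarz's lemma, applied to $\chi^{-1}(tz^m/W(z))$ at $z=1$, gives $|\chi^{-1}(t)|\le\rho^m$. Take $t=b$ and $t=-a$. $\square$

In the next two lemmas, $\kappa>0$, $\Gamma(\omega)\le\rho<1$, and $d,B$ are as in Lemma 2.2. By (2.4), all $d_i$ are positive.

**Lemma 6.2:** *If $H(y_1)<0$, there is $y>y_1$ with $H(y)=0$ and $N(y)\le-\log B$.*

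**Proof:** Since $H(\infty)=\pi$, the analytic function $H$ changes sign at some $y>y_1$. Let $\zeta$ be the corresponding point of the circle. On the intersection of the open unit disk with any small disk about $\zeta$, $\operatorname{Im}g_d$ takes both signs, and hence vanishes somewhere. So $g_d$ takes, inside the unit disk, positive values arbitrarily close to $e^{-N(y)}$. These values exceed $B$. $\square$

**Lemma 6.3:** *Let $\mathcal D=\{d\in(0,\infty)^p:\ S_1\ge p-2,\ \Pi\ge\kappa\}$. There is $\tilde d\in\mathcal D$ with $MQ_{\tilde d}(x)\le\rho$.*

**Proof:** Obtain $\tilde d$ from $d$ by replacing one largest entry $\bar d$ with $\bar d/B$. By (2.4), the new product is at least $\kappa$, and $Q_{\tilde d}(x)\le Q_d(x)/B=\rho/M$. The sum does not decrease. It remains to show that, if $\varepsilon=p-2-S_1>0$, then

$$1/B\ge1+\varepsilon/\bar d.\tag{6.1}$$

Here $H'(0)=-\varepsilon$, so Lemma 6.2 supplies $y$ with $H(y)=0$ and $e^{N(y)}\le1/B$. Put

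$$\varphi=\arctan y,\qquad \psi_i=\arctan(d_iy),\qquad \varepsilon_i=\psi_i/\varphi-d_i.$$

Then $\sum_i\varepsilon_i=\varepsilon$.

Suppose $\bar d\le1$. Then $\psi_i\le\varphi$, and $\varepsilon_i\ge0$ by concavity of the arctangent. Concavity of the sine gives

$$e^{\ell_y(d_i)}=\frac{\sin\psi_i}{d_i\sin\varphi}\ge\frac{\psi_i}{d_i\varphi}\ge1+\frac{\varepsilon_i}{\bar d}.$$

Multiplying these inequalities proves (6.1).

Suppose $\bar d>1$. Define $c$ by $y/\varphi=1+cy^2$. Then $0<c<1$, since $\varphi<y<\varphi(1+y^2)$. The function $(1-c)\ell_y(s)-\arctan(sy)/\varphi+s$ vanishes at $s=1$ and has derivative

$$\frac{y^2(s-1)(s+c)}{1+s^2y^2}.$$

It is therefore nonnegative for $s>0$. Summing over $s=d_i$ gives $(1-c)N(y)\ge\varepsilon$. Hence $e^{N(y)}\ge1+\varepsilon$, which implies (6.1). $\square$

The last lemma is an instance of the equal variable method [2]. We include a proof because we need local minimizers.

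**Lemma 6.4:** *Let $\kappa>0$ and fix $\rho$. Then $d^*$ minimizes $Q_d(x)$ on $\mathcal D$. If $\kappa<\kappa_p$, it is the only local minimizer, up to order.*

**Proof:** If $\kappa\ge\kappa_p$, Hölder's inequality gives $Q_d(x)\ge(1-w+w\Pi^{1/p})^p\ge Q_{d^*}(x)$.

Let $\kappa<\kappa_p$. A minimizer exists, since $\mathcal D$ is closed and $Q_d(x)\to\infty$ as $\|d\|\to\infty$. Consider any local minimizer.

If $\Pi>\kappa$, moving two entries apart with their sum fixed lowers $Q_d(x)$. So $\Pi=\kappa$. The entries are then not all equal, because $\kappa<\kappa_p$. If $S_1>p-2$, moving two unequal entries together with their product fixed lowers $Q_d(x)$. So $S_1=p-2$.

Suppose three entries satisfy $s_1<s_2\le s_3$. For small $\epsilon>0$, the cubic $\prod_j(s-s_j)-\epsilon s$ is negative at $0$, positive somewhere in $(s_1,s_2)$, and negative at $s_3$. It thus has three positive roots near the $s_j$. These have the same sum and product as the $s_j$, and a smaller second elementary symmetric function. Substituting them for the $s_j$ lowers $Q_d(x)$.

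Consequently the $p-1$ smallest entries are equal, which gives (2.8). $\square$

We now prove the theorem. If $\kappa=0$, Lemma 6.1 with $m=1$ says that $M(1-w)^2\le\rho$. By (2.7), $\gamma_2\le\rho$, and so $\gamma_*=\gamma_2$. If $\kappa>0$, Lemmas 6.3 and 6.4 give (2.9).

For attainment, we show that $d^*$ satisfies $S_3\le S_1$ when $\kappa\ge\kappa_p^*$. This is clear if $\kappa\ge\kappa_p$. Along the family (2.8),

$$\frac{dS_3}{dh}=3(p-1)(h^2-h'^2)<0.$$

At $h=(p-3)/p$ we have $h'=(2p-3)/p$, $\Pi=\kappa_p^*$, and

$$S_3=\frac{(p-1)(p-3)^3+(2p-3)^3}{p^3}=p-2.$$

Hence (2.6) holds for $\kappa\ge\kappa_p^*$. By Lemma 2.3, $MQ_{d^*}(x)/\rho$ decreases from $\infty$ to $b<1$ on $(0,1)$, and at its unique root of $MQ_{d^*}(x)=\rho$ the factors (2.3) give $\Gamma(\omega)\le\rho$. By (2.9), no smaller value is possible. $\square$

### Proof of Theorem 3.1

The case $\kappa=0$ is part of Theorem 2.1. If $\kappa\ge\kappa_p$, then $d^*=d^{(p)}$. If $\kappa=\kappa_{p-1}>0$, then $d^*=d^{(p-1)}$. In both cases (2.9) and (2.7) give $\gamma_*\ge\gamma_r$.

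Now let $0<\kappa<\kappa_p$ and $\kappa\ne\kappa_{p-1}$. Then $0<h_r<1$, so $d^{(r)}$ satisfies $S_3<S_1$. It is not a rearrangement of $d^*$, since that would force $r=p-1$, $h'=1$ and $\kappa=\kappa_{p-1}$.

Take $\rho=\gamma_r$. By Lemma 6.4, there are vectors $d\in\mathcal D$ arbitrarily close to $d^{(r)}$ with $MQ_d(x)<\rho$. A sufficiently close one satisfies (2.6). The strict inequality persists for a slightly smaller $\rho$, and Lemma 2.3 completes the proof. $\square$

### Proof of Theorem 3.2

For large $p$, the bound (2.9) is not strong enough. We use a second bound, which does not depend on $p$.

**Lemma 6.5:** *Let $\kappa>0$, $\delta=-2-\log\kappa$, and $\Gamma(\omega)\le\rho=e^{-\tau}<1$. Then*

$$-\log M\ge\tau-2w-\frac{w^2\,(0.3\,\delta+C)}{1-0.7w}\tag{6.2}$$

*with $C=10/21$. If $1/2\le w\le5/8$, this also holds with $C=2(1-w)/3$.*

**Proof:** Put $c=0.3$, $\xi=w/(1-w)$ and $\eta=3C\xi/4$. We first check that

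$$\eta\big[(1+\xi+c\xi)s^2+s\big]\ge\xi(s-c)\qquad(s>0).\tag{6.3}$$

For the first value of $C$ we have $\eta=5\xi/14$, and (6.3) follows from $s^2-1.8s+0.84>0$. For the second we have $\eta=w/2$, and (6.3) is equivalent to

$$(1+cw)s^2-(1+w)s+2c\ge0.$$

This holds because $(1+w)^2<2.65<8c(1+cw)$.

Let $d,B$ be as in Lemma 2.2. If $H(\sqrt\eta)\ge0$, take $y=\sqrt\eta$. Otherwise take the point $y>\sqrt\eta$ given by Lemma 6.2. Set

$$\mu=\frac w{1+c\xi},\qquad \nu=c\xi\mu,\qquad \mu_1=\mu\Big(1-\frac\eta{y^2}\Big).$$

Then $\mu+\nu=w$ and $0\le\mu_1\le\mu$. For either choice of $y$, we have $H(y)\ge0$ and $\mu_1N(y)\le-\mu_1\log B$. Consider

$$\Phi(s)=\log(1-w+ws)-\nu\log s+\mu_1\ell_y(s)-\mu\frac{1+\eta}y\big(\arctan(sy)-\arctan y\big).$$

We have $\Phi(1)=0$ and

$$\Phi'(s)=\mu(s-1)\left[\frac{y^2s+\eta}{1+s^2y^2}-\frac{\xi(s-c)}{s(1+\xi s)}\right].$$

Over a common positive denominator, the bracket has numerator

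$$y^2(1+c\xi)s^2+\eta\xi s^2+\eta s-\xi(s-c).$$

This is nonnegative by (6.3), since $y^2\ge\eta$. Thus $\Phi\ge0$ on $(0,\infty)$.

Sum over $s=d_i$, and use (2.4), (2.5) and $\nu+\mu_1<1$. The result is

$$\log Q_d(x)\ge\log B+\nu\log\kappa-2\mu(1+\eta)\frac{\arctan y}y.$$

The function $(\arctan y)/y$ is decreasing, and $(1+s^2)\arctan s\le s+2s^3/3$ for $s\ge0$. Therefore

$$\log\frac{Q_d(x)}B\ge\nu\log\kappa-2\mu\Big(1+\frac{2\eta}3\Big)=-2w-\nu\delta-\frac43\mu\eta.$$

Substituting $Q_d(x)/B=\rho/M$ and the values of $\mu,\nu,\eta$ gives (6.2). $\square$

We turn to (3.1). By Theorem 3.1 we may assume that $\kappa_{q-1}<\kappa\le\kappa_q$ for some $3\le q\le p$. Then $h_q=1-2/q$. Put

$$K=2/\sqrt3,\qquad \gamma=\gamma_q=e^{-\tau_0},\qquad \tau=K\tau_0,\qquad \rho=e^{-\tau}.$$

We suppose that $\Gamma(\omega)\le\rho$ and derive a contradiction. This proves $\gamma_*\ge\gamma_q^K\ge\gamma_r^K$.

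For $q\ge4$, the inequality $\kappa>\kappa_{q-1}$ implies

$$q\delta<\sum_{j\ge2}\frac{2^jq}{j(q-1)^{j-1}}\le4(\log27-2)<5.2,\tag{6.4}$$

because each term of the series decreases with $q$. We distinguish four cases.

**(a) $b\ge a$ and $q=3$.** Define

$$F_q(\theta)=\theta+q\log\Big(1-\frac{1-e^{-\theta}}q\Big).$$

By (2.2), $-\log b=F_q(\tau_0)$. For $\theta>0$ put $z=e^\theta-1$, $Z=e^{K\theta}-1\ge Kz$, and $s=1-1/q$. Then

$$F_q(0)=0,\qquad F_q'(\theta)=\frac{sz}{1+sz}\le\frac{sZ}{K+sZ}.\tag{6.5}$$

Lemma 6.1 gives $F_2(K\tau_0)\le-\log b=F_3(\tau_0)$. However,

$$KF_2'(K\theta)=\frac{KZ}{2+Z}\ge\frac{2z/3}{1+Kz/2}>\frac{2z/3}{1+2z/3}=F_3'(\theta).$$

Integration over $(0,\tau_0)$ gives a contradiction.

**(b) $b\ge a$ and $q\ge4$.** We keep the notation of (a). By (6.4),

$$0.3\,\delta+\frac{10}{21}<\frac{1.56}q+\frac{10}{21}\le\frac12+\frac3{2q}=2-\frac{3s}2.$$

Lemma 6.5 therefore gives $G(K\tau_0)\le F_q(\tau_0)$, where

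$$G(\tau)=\tau-2w-\Big(2-\frac{3s}2\Big)\frac{w^2}{1-0.7w},\qquad w=\frac{1-e^{-\tau}}2.$$

We have $G(0)=0$, $dw/d\tau=(1-2w)/2$, and

$$\frac d{dw}\,\frac{w^2}{1-0.7w}=\frac{2w(1-0.35w)}{(1-0.7w)^2}\le\frac{2w}{1-1.05w}.$$

At the argument $K\theta$ we have $2w=Z/(1+Z)$. With $k=19/40$, it follows that

$$G'(K\theta)\ge\frac{Z(3s/4+kZ)}{(1+Z)(1+kZ)}.$$

To compare this with (6.5), we compute

$$\begin{aligned}&K\Big(\frac{3s}4+kZ\Big)(K+sZ)-s(1+Z)(1+kZ)\\&\qquad=\Big(\frac{\sqrt3}2s^2-\frac{59}{40}s+\frac{19}{30}\Big)Z+(K-1)ksZ^2.\end{aligned}$$

The quadratic in $s$ is positive, since $(59/40)^2<2.18<19\sqrt3/15$. Hence $KG'(K\theta)>F_q'(\theta)$ for all $\theta>0$. Integration again gives a contradiction.

**(c) $b<a\le1$ and $q=3$.** By (2.2), $a=27\gamma/(2-\gamma)^3$. Since $a\le1$, we have $\gamma<0.22$. Then $(K-1)\tau_0>0.23$, and so $\rho<0.8\gamma$. Lemma 6.1 gives $a\le4\rho/(1-\rho)^2$, whence

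$$1.25<\frac\gamma\rho\le\frac{4(2-\gamma)^3}{27(1-0.8\gamma)^2}.$$

The right side increases on $[0,0.22]$ and is less than $1.24$ at $0.22$. This is a contradiction.

**(d) $b<a\le1$ and $q\ge4$.** By (2.2),

$$0\le-\log a=\tau_0+q\log\Big(1-\frac{1+\gamma}q\Big).$$

Thus $\tau_0\ge1+e^{-\tau_0}$, which forces $\tau_0>5/4$ and $\rho<1/4$. So $w=(1+\rho)/2$ lies in $(1/2,5/8)$. Since $1+\gamma>2w>1$, three terms of the logarithmic series give

$$-\log a\le\tau_0-1-\gamma-w^2\Big(\frac2q+\frac4{3q^2}\Big).$$

The second form of Lemma 6.5, with (6.4) and $1-0.7w\ge9/16$, gives

$$-\log a\ge\tau-1-\rho-\frac{16}9w^2\Big(\frac{1.56}q+\frac{2(1-w)}3\Big).$$

Furthermore, $\tau-\tau_0+\gamma-\rho\ge(\tau-\tau_0)(1+\rho)=2w(K-1)\tau_0$. Combining the three inequalities and dividing by $w$, we obtain

$$\begin{aligned}2(K-1)\tau_0&\le\frac{32}{27}w(1-w)+w\Big(\frac{0.78}q-\frac4{3q^2}\Big)\\&\le\frac8{27}+\frac58\cdot\frac3{16}(0.78)^2<0.37.\end{aligned}$$

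But $\tau_0>5/4$ makes the left side larger than $0.38$. This contradiction completes the proof of (3.1). Sharpness was shown in §3. $\square$

### Proof of Theorem 4.1

Suppose $\Gamma_m(\omega)\le\rho<1$. We show that $\gamma_r\le\rho$. Since $m\ge2$, Lemma 6.1 gives

$$\sqrt b\le\frac{2\rho}{1+\rho^2},\qquad \sqrt a\le\frac{2\rho}{1-\rho^2}.\tag{6.6}$$

**(a) $\kappa<\kappa_p$.** By (2.7) and $(1-2w/p)^p\le e^{x-1}$, it suffices to prove $M\le\rho e^{1-x}$.

If $b\ge a$, then $b\le2\rho/(1+\rho^2)\le\rho e^{1-\rho}$, because $(1+\rho^2)e^{1-\rho}$ decreases to $2$ on $(0,1)$. If $b<a$ and $\rho\ge2/5$, then $a\le1<e\rho$. If $b<a$ and $\rho<2/5$, then (6.6) gives $a<2.3\rho<e\rho$.

**(b) $\kappa\ge\kappa_p$.** For every $2\le q\le p$, criterion (2.7) now reads

$$(1+\rho)b^{1/q}+(1-\rho)a^{1/q}\le2\rho^{1/q}.\tag{6.7}$$

Put $R=1/\rho$. Taking $t=0$ in (1.4) gives $|\omega_i-1|\le\rho$. The affine factors of $W$ are therefore nonnegative on $[-R,R]$, and $W^{1/p}$ is concave there. Hence

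$$(1+\rho)W(R)^{1/p}+(1-\rho)W(-R)^{1/p}\le2W(1)^{1/p}=2.\tag{6.8}$$

Also, $W(z)\ge tz^m$ on $[-R,R]$ for all $t\in[-a,b]$, since the difference is positive at $0$ and has no zero in $(-R,R)$.

If $m$ is odd, then $W(R)\ge bR$ and $W(-R)\ge aR$. Thus (6.8) implies (6.7) with $q=p$.

If $m$ is even, then $W(\pm R)\ge bR^2$, and (6.8) gives $\sqrt b\le\rho$. We verify (6.7) with $q=2$. For $\rho\le4/9$, (6.6) bounds its left side by

$$(1+\rho)\rho+\frac{2\rho}{1+\rho}\le3\rho\le2\sqrt\rho.$$

For $\rho\ge4/9$, the assumption $a\le1$ bounds the left side by $1+\rho^2$. The concave function $2\sqrt\rho-1-\rho^2$ is nonnegative at $4/9$ and at $1$, and hence between them. $\square$

### Proof of Theorem 4.2

Since $\Gamma^{\rm ext}\le\Gamma$, it suffices to show that $\rho:=\Gamma^{\rm ext}(\omega)<1$ implies $\gamma_*\le\rho$.

Note that $\Gamma(\omega)>0$, because $M>0$. Choose $s=\pm\Gamma(\omega)$ so that $c=s/\prod_i\omega_i$ is positive. Put $u_i=(\omega_i-1)/s\in[-1,1]$ and $\lambda=s/\zeta$. Equation (1.4) becomes

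$$g(\zeta):=\frac{cQ(\zeta)}\zeta=t,\qquad Q(\zeta)=\prod_i(1+u_i\zeta).$$

The function $g$ omits $[-a,b]$ in the open unit disk, and $\rho$ is the smallest modulus of a solution of $g=1$. Also, $Q$ is positive and log-concave on $(-1,1)$.

If $g(\rho)=1$, take the new factors $\omega_i'=1+\rho u_i$. With $\lambda=\rho/\zeta$, their equation (1.4) is again $g(\zeta)=t$. So $\Gamma(\omega')\le\rho$, as required.

Otherwise $g>1$ on $(0,\rho]$. Since $g<0$ on $(-1,0)$, there is a solution $\zeta_0$ of $g=1$ with $|\zeta_0|=\rho$ and $\operatorname{Im}\zeta_0>0$. We show that $a\le\rho$ and $b\le\rho$. This suffices, because the Gauss–Seidel factors $\omega_i=1$ have $\Gamma=M$.

**Bound for $a$.** The function $\log|Q(\rho e^{\mathrm i\theta})|$ is concave in $\cos\theta$, and $c|Q(\zeta_0)|=\rho<cQ(\rho)$. Hence $cQ(-\rho)<\rho<cQ(\rho)$. Log-concavity then gives $Q(-1)\le Q(-\rho)$. As $g$ omits $[-a,0]$, we conclude that $a\le cQ(-1)<\rho$.

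**Bound for $b$.** We may assume $b>0$. Let $V=\zeta Q'/Q$. We claim that

$$|V(\zeta)|>1\quad\text{whenever } |\zeta|<1,\ \operatorname{Im}\zeta>0 \text{ and } g(\zeta)\in\mathbb R.\tag{6.9}$$

Put $\theta=\arg\zeta$ and $\psi_i=\arg(1+u_i\zeta)\in\big((\theta-\pi)/2,\ \theta/2\big)$. Since $g(\zeta)$ is real, either $\sum\psi_i\ge\theta$ or $\sum\psi_i\le\theta-\pi$. The substitution $(\zeta,u)\mapsto(-\bar\zeta,-u)$ preserves $|V|$ and turns the second case into the first.

In the first case, the identity $u_i\zeta/(1+u_i\zeta)=e^{\mathrm i(\theta-\psi_i)}\sin\psi_i/\sin\theta$ gives

$$\operatorname{Re}\big(e^{-\mathrm i\theta/2}V\big)=\frac1{2\sin(\theta/2)}\sum_i\Big(\sin\psi_i\cos\psi_i+\tan\frac\theta2\,\sin^2\psi_i\Big).$$

If $\psi_i\le0$, the $i$-th summand is at least $\sin\psi_i\cos\psi_i\ge\psi_i$. If $\psi_i>0$, it is at least $\tan\psi_i\ge\psi_i$. The whole expression is thus at least $\theta/(2\sin(\theta/2))>1$, which proves (6.9).

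Since $\zeta g'/g=V-1$, we can continue $\zeta_0$ to a smooth solution $\zeta(t)$ of $g=t$ as $t$ decreases from $1$. Let $(t_1,1]$ be the maximal interval on which it stays in the open upper half disk. Then $t_1\ge b$, and by (6.9),

$$\frac{d\log(t|\zeta(t)|)}{d\log t}=\operatorname{Re}\frac V{V-1}>0.$$

As $t\downarrow t_1$, the root tends to a point $\zeta_1\neq0$ on the boundary of the half disk, and $t_1|\zeta_1|\le\rho$.

Suppose $|\zeta_1|<1$. Then $\zeta_1$ is real, and $0<g(\zeta_1)<1$ implies $\zeta_1>\rho$. Two conjugate roots merge at $\zeta_1$, so $V(\zeta_1)=1$ and $Q'(\zeta_1)>0$. By log-concavity, $Q$ increases on $[\rho,\zeta_1]$. This gives

$$t_1\zeta_1=cQ(\zeta_1)>cQ(\rho)>\rho,$$

a contradiction. Hence $|\zeta_1|=1$, and $b\le t_1\le\rho$. $\square$
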